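# The Hurst Parameter of a Through Flow in Long Tandems under Independent FBM Cross Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional Brownian motion (fBm) is a standard model of long memory traffic, and delay bounds are known for a flow that meets fBm cross traffic at every hop. We ask how much of the long memory this flow carries away. We consider a fluid model of $n$ identical stable queues in series, where the through flow receives exactly the service left over by independent fBm cross flows with Hurst parameter $H\in(\frac12,1)$. We prove that, as $n\to\infty$, the output converges to a limit flow that depends on the input only through its rate. Its variance grows with Hurst parameter $h=\max\{\frac12,\frac{2H}{3}\}$, which exceeds $\frac12$ exactly if $H>\frac34$. For constant rate input we find the growth exponent of the output variance jointly in time and $n$. We also derive a sample path envelope that holds for all $n$, and show that the end-to-end delay has standard deviation $n^{h/(2-h)+o(1)}$.

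## I. Introduction

Much of classical network analysis rests on Burke's theorem [2]: a Poisson flow leaves a stable exponential server as a Poisson flow. Aggregate Internet traffic, however, is long-range dependent (LRD) and is commonly modeled by fBm [3]. Rizk and Fidler [1] studied a through flow that traverses $n$ systems, each with fBm cross traffic, and derived end-to-end bounds in $\mathcal O\bigl(n(\log n)^{1/(2-2H)}\bigr)$. Such bounds say when the flow arrives. They do not say what kind of traffic it has become, although this determines the resources it needs afterwards.

Several answers are plausible. The flow might keep its own Hurst parameter, since a stable tandem stores only a finite amount of data. It might adopt the Hurst parameter of the cross traffic, as reported for TCP [4]. Or many independent hops might erase all memory.

In this paper we show that none of these is the general answer for long tandems. We use the continuous time fluid model of Sect. II, with identical systems and independent cross flows. For a constant bit rate (CBR) input, the output $D_n(0,t)$ in an interval of length $t$ satisfies

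$$
\operatorname{Var}D_n(0,t)=\min\bigl\{t,\;n^{\frac1{2-h}}\bigr\}^{2h+o(1)},\qquad h=\max\Bigl\{\frac12,\frac{2H}3\Bigr\}, \tag{1}
$$

as $t$ and $n$ tend to infinity in any manner. Thus the flow acquires two thirds of the Hurst parameter of the cross traffic, provided this is more than $\frac12$, up to a time scale that grows with $n$. Every other input of the same rate leads to the same limit flow. A long tandem therefore replaces the memory of the source by a Hurst parameter below $\frac23$. The mean delay of the CBR flow is in $\Theta(n)$, and its standard deviation, the jitter, has exponent

$$
\chi_*=\frac h{2-h}=\max\Bigl\{\frac13,\frac H{3-H}\Bigr\}.
$$

Sect. II gives the model and discusses related work. In Sect. III we turn a jitter bound into an output envelope. In Sect. IV we use the envelope to improve the jitter bound until it reaches $\chi_*$. In Sect. V we prove an exact variance formula and the matching lower bounds, and construct the limit flow. Sect. VI concludes.

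## II. Related Work on FBM Queues in Series

Time is continuous, and $f(s,t)$ stands for $f(t)-f(s)$. Each system has capacity $C$. The cross traffic at system $i$ is $A_i(t)=\lambda t+Z_i(t)$, where the $Z_i$ are independent two-sided fBms with $\mathsf E[Z_i(t)^2]=\sigma^2|t|^{2H}$ and $H\in(\frac12,1)$. The through flow has cumulative arrivals $D_0$ and departures

$$
D_i(t)=\inf_{s\le t}\{D_{i-1}(s)+C(t-s)-A_i(s,t)\}. \tag{2}
$$

This is the sample path form of the leftover service in [1], taken with equality. Equivalently, each system is a fluid storage [3] whose whole backlog is charged to the through flow. As usual in Gaussian fluid models, increments may be negative.

Until Sect. V-C the input is $D_0(t)=rt$, with spare capacity $\mu=C-\lambda-r>0$. The end-to-end backlog $B_n(t)=rt-D_n(t)$ is then stationary, and $B_n(t)/r$ is the delay of the data that leave at time $t$. We choose units of time and data such that $\sigma=\mu=1$.

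The bounds in [1] need no independence, and the effect of independence is left open there. Delay bounds for heavy-tailed self-similar traffic are given in [5], and linear bounds for independent traffic with exponential tails in [6]. Large deviations for Gaussian networks of fixed size are derived in [7]. A model and simulations in [8] indicate that many highly loaded hops can create LRD. These works do not determine the Hurst parameter of the output of (2).

For $H=\frac12$ the answer is known. Brownian motion is a fixed point of (2) [9], and long tandems converge to it [10]. Both results rely on the Brownian form of Burke's theorem.

The recursion (2) is also a last passage percolation model whose noise has correlations $|t|^{-\theta}$, $\theta=2-2H$. For such noise, Medina, Hwa, Kardar and Zhang [11] predicted by non-rigorous renormalization the exponents found here, including the transition at $\theta=\frac12$. For a related polymer, Lacoin [12] proved that the wandering exponent lies between $3/(4+\theta)$ and $3/4$. Its counterpart in (1) is $1/(2-h)$, which equals his lower bound if $H\ge\frac34$. Dembin, Elboim and Peled [13] obtained exact exponents for noise that corresponds to $\theta<0$.

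We borrow several ideas from this literature. They are localization by curvature [14], comparison with neighboring rates [15], and the competition interface [16]. Our variance formula is a fractional, zero temperature counterpart of the integration by parts formula of Gu and Quastel [17], in which two paths cease to contribute once they have met.

## III. From Jitter Bounds to Output Envelopes

The letters $c,K$ denote positive constants that may depend on $H$ and on fixed exponents. A family of events holds *with overwhelming probability* (w.o.p.) in $m$ if its failure probabilities are uniformly $\mathcal O(m^{-p})$ for every $p$. Polynomially many such events hold simultaneously w.o.p. Their complements are negligible in moments of variables whose $L^p$ norms grow polynomially. We write $X\prec x$ if $|X|\le m^\varepsilon x$ w.o.p. for every $\varepsilon>0$.

We use Borell's inequality [18] as follows. An almost surely finite supremum of Gaussian variables, with arbitrary means and variances at most $v$, deviates from its median or mean by more than $x$ with probability at most $2e^{-x^2/2v}$.

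### A. Traces

A *trace* is a sequence $\pi=(t_0\le\dots\le t_n)$. Its *stay* at system $i$ is $\ell_i=t_i-t_{i-1}$, its *duration* is $t_n-t_0$, and its *weight* is

$$
w(\pi)=\sum_{i=1}^n Z_i(t_{i-1},t_i)-(t_n-t_0).
$$

A continuous *profile* $f_0$ with $\limsup_{s\to-\infty}f_0(s)/|s|<1$ evolves to

$$
f_n(t)=\max\{f_0(t_0)+w(\pi):\ t_n=t\}. \tag{3}
$$

By (2), the input $rt-f_0(t)$ yields the output $rt-f_n(t)$. In particular, $f_0=0$ yields $B_n$. We write $B_n^\mu$ if the duration is charged at rate $\mu$ instead of $1$. A hat, as in $\hat B_m$, means that only the last $m$ systems are used. Tandems of different length are aligned at their last system when we compare their outputs or traces.

The weight is a sum of functions of single coordinates. Hence $w(\pi\wedge\pi')+w(\pi\vee\pi')=w(\pi)+w(\pi')$ for the coordinatewise minimum and maximum. Exchanging $\pi,\pi'$ for these two traces gives the following standard facts.

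**(P1)** The maximizers in (3) have a least element, the *optimal trace*. Its initial segments are optimal. Optimal traces for the same profile are ordered like their end points. Two segments of optimal traces through the same systems are ordered if both their ends are, whatever their profiles and rates.

**(P2)** Let $s\le t$. Then $f_n(s,t)\le g_n(s,t)$ if the optimal trace for $f_n(t)$ starts no later than that for $g_n(s)$. The same holds if $g_0-f_0$ is nondecreasing.

The profile $\pm\eta s$ evolves to $\pm\eta t+B_m^{1\pm\eta}(t)$. Applying (P2) to the last $m$ systems gives

$$
\hat B_m^{1-\eta}(s,t)-\eta(t-s)\le f_n(s,t)\le \hat B_m^{1+\eta}(s,t)+\eta(t-s) \tag{4}
$$

if the traces enter these systems in the required order, or if $f_{n-m}$ is $\eta$-Lipschitz. The gap between the outer terms is always nonnegative and has mean $2\eta(t-s)$.

With $\nu=H/(1-H)$, self-similarity gives

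$$
B_n^\mu(\cdot)\overset{d}{=}\mu^{-\nu}B_n(\mu^{\nu+1}\,\cdot), \tag{5}
$$

and optimal traces scale accordingly. Put $q_n=\mathsf E B_n(0)$. For $\chi\in(0,1)$ we say that the *jitter bound* $J(\chi)$ holds if

$$
\|B_n(0)-q_n\|_p\le K_{p,\varepsilon}\,n^{\chi+\varepsilon}\quad\text{for all } n,p\ge1,\ \varepsilon>0 .
$$

The following lemma is proven in the appendix.

**Lemma 1 (A Priori Bounds).**

(a) *$q_1>0$, $q_{j+k}\ge q_j+q_k$, and $\|B_n(0)\|_p\le Kn$.*

(b) *The largest duration of a trace with nonnegative weight that ends at $0$ has finite moments. For $n\le m$ it is at most $Km$ w.o.p.*

(c) *$J(H)$ holds.*

(d) *$\bigl\|\sup_{|t|\le\delta}|B_n(0,t)|\bigr\|_p\le Kn\delta^H$ for $\delta\le1$.*

For the rest of this section we assume $J(\chi)$ and put

$$
\xi=\frac{1+\chi}2,\qquad \alpha=\frac\chi\xi .
$$

By (5), Lem. 1(d) and a union bound over a grid of mesh $m^{-2}$, for every fixed $a$,

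$$
\sup_{|t|\le m^a}|B_n^\mu(t)-\mu^{-\nu}q_n|\prec m^\chi,\qquad n\le2m,\ \mu\in[\tfrac12,2]. \tag{6}
$$

### B. Localization

Let $T^\mu_{n,k}$ be the time that the optimal trace for $B_n^\mu(0)$ spends at its last $k$ systems. Let $\tau_k(\mu)=\nu q_k\mu^{-\nu-1}$.

**Lemma 2 (Localization).** *Under $J(\chi)$, $T^\mu_{n,k}-\tau_k(\mu)\prec m^\xi$, uniformly in $k\le m$, $n\ge k$ and $\mu\in[\frac12,2]$.*

*Proof.* First let $n\le2m$. By (5) we may take $\mu=1$. Write $T=T^1_{n,k}$, and let $w$ be the weight collected at the last $k$ systems. A competing trace follows the optimal trace for $\hat B_k(0)$ at these systems. We use Lem. 1(b) and apply (6) to $\hat B_k$ and to $B_{n-k}$ at the two entry points. This gives $w\ge q_k-m^{\chi+\varepsilon}$ w.o.p. With $\delta=m^{\xi-1}$, (6) also gives

$$
w\mp\delta T\le\hat B_k^{1\pm\delta}(0)\le q_k\mp\delta\tau_k(1)+K\delta^2m+m^{\chi+\varepsilon}.
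$$

Since $\delta^2m=m^\chi=\delta m^\xi$, the claim follows for $n\le2m$.

Now fix $0<\varepsilon<1-\xi$ and let $\eta_m=m^{\xi-1+\varepsilon}$. Changing $\mu$ by $\eta_m$ moves $\tau_m(\mu)$ by at least $cm^{\xi+\varepsilon}$. For $m\le n\le2m$ and $\mu\in[\frac34,\frac54]$ we therefore have, w.o.p.,

$$
T^{\mu+\eta_m}_{m,k}\le T^\mu_{n,k}\le T^{\mu-\eta_m}_{m,k} \tag{7}
$$

for $k=m$, and by (P1) for all $k\le m$.

For $n>2m$ we start at $\mu=1$ and apply (7) successively at the lengths $2^lm<n$, from the largest down to $m$. The failure probabilities sum to $\mathcal O(m^{-p})$, and the changes of rate sum to some $\bar\eta\le K\eta_m$. Thus $T^1_{n,k}$ lies between $T^{1+\bar\eta}_{m,k}$ and $T^{1-\bar\eta}_{m,k}$. Both are within $Km^{\xi+\varepsilon}$ of $\tau_k(1)$. Other $\mu$ follow from (5). ∎

### C. Envelopes

**Lemma 3 (Envelope from Jitter).** *Assume $J(\chi)$.*

(a) *Let $0<\varepsilon<1-\xi$, $\eta=m^{\xi-1+\varepsilon}$ and $n\ge m$. W.o.p., (4) holds for $f_n=B_n$ and all $0\le s\le t\le m^\xi$.*

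(b) *For $\beta\in(\alpha,1)$ and every $p$, uniformly in $n$, $b\ge1$ and $\mu\in[\frac12,2]$,*

$$
\mathsf P\Bigl[\sup_{t\in\mathbb R}\{|B_n^\mu(0,t)|-|t|^\beta\}>b\Bigr]\le Kb^{-p}.
$$

*Proof.* (a) Apply Lem. 2 at the end points $0$ and $m^\xi$, and (P1) in between. The three families of traces in (4) then enter the last $m$ systems within $m^{\xi+\varepsilon/2}$ of $-\tau_m(1-\eta)$, $-\tau_m(1)$ and $-\tau_m(1+\eta)$, respectively. These points increase in steps of at least $cm^{\xi+\varepsilon}$, which is the order required by (P2).

(b) The oscillation of $B_n$ on $[0,m^\xi]$ is $\prec m^\chi$ uniformly in $n$. This follows from (6) for $n\le m$, and from (a) and (6) for $n>m$. By stationarity and (5), $\sup_{|t|\le u}|B^\mu_n(0,t)|\le(u/2)^\beta$ w.o.p. in $u$. Take the union over $u=2^lb^{1/\beta}$, $l\ge0$. ∎

**Corollary 1 (Regularity).** *Assume $J(\chi)$. Fix $\beta\in(\alpha,1)$, $\varepsilon\in(0,1)$ and $a$, and let $\eta\in[0,\frac14]$ be deterministic. W.o.p., for all $j\le m^a$, all $\eta$-Lipschitz $f_0$, all $|s|\le m^a$ and all $t$,*

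$$
|f_j(s,t)|\le\eta|t-s|+|t-s|^\beta+m^\varepsilon,\qquad |Z_j(s,t)|\le\tfrac14|t-s|+m^\varepsilon. \tag{8}
$$

*Moreover, every optimal trace for such an $f_j$ with a coordinate in $[-m^a,m^a]$ has all stays at most $m^\varepsilon$.*

*Proof.* By (4) the first bound reduces to one for $B_j^{1\pm\eta}$, and we apply Lem. 3(b) at all integer base points. The second follows in the same way from Borell's inequality on dyadic intervals.

An optimal stay is at least as good as a stay of length zero, so $\ell_i\le Z_i(t_{i-1},t_i)-f_{i-1}(t_{i-1},t_i)$. Use (8) with $\varepsilon/2$ and $a+1$, proceeding in both directions from the given coordinate. This yields $\ell_i\le\ell_i/2+\ell_i^\beta+2m^{\varepsilon/2}$. ∎

## IV. Sample Path Envelope for the Output

We now improve the jitter bound. We shorten the distance between two observation times by removing a strip of cross traffic between their traces. The loss is incurred only once, however often a trace visits the strip. Long memory does not permit such a removal, so we first split it off.

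### A. Splicing the Cross Traffic

**Lemma 4 (Decomposition).** *For $z\ge1$ an fBm can be written as $X+V$, with independent continuous centered Gaussian processes that have stationary increments. The increments of $X$ within two intervals at distance at least $z$ are independent. The derivative $\dot V$ has the law of $z^{H-1}U(\cdot/z)$, where $U$ is a continuous stationary Gaussian process that does not depend on $z$.*

*Proof.* The covariance density of the increments is

$$
H(2H-1)|u|^{2H-2}=c\int_0^\infty(\rho-|u|)_+\,\rho^{2H-4}\,d\rho .
$$

Each triangle $(\rho-|u|)_+$ is positive definite. Assign $\rho\le z$ to $X$ and $\rho>z$ to $V$. The first kernel vanishes for $|u|\ge z$. The second is bounded and Lipschitz, and scales as stated. ∎

**Lemma 5 (Improvement).** *If $J(\chi)$ holds for some $\chi\in(\chi_*,1)$, then $J(\chi')$ holds for some $\chi'<\chi$.*

*Proof.* Consider $m$ systems and put

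$$
z=m^{\xi-\gamma},\quad M=\lceil m^{\gamma+2\varepsilon}\rceil,\quad \Delta=z^\beta,\quad \eta=\Delta/z,\quad \Delta_V=m^{\frac12+2\varepsilon}z^{H-1}.
$$

The condition $\chi>\frac13$ means $\alpha>\frac12$. The condition $\chi>H/(3-H)$ means $\frac12-(1-H)\xi<\chi$. Choose $\gamma>0$ small, and then $\beta-\alpha>0$ and $\varepsilon>0$ much smaller. For some $\chi'<\chi$ and all large $m$ we obtain

$$
\sqrt M\Delta\le m^{\chi'},\qquad 2M\Delta_V\le\Delta,\qquad m^\varepsilon\le\Delta\le z/4,\qquad Mz\le m. \tag{9}
$$

Write $Z_i=X_i+V_i$ as in Lem. 4. If a trace has stays at most $m^\varepsilon$, the $V$ part of its weight has variance at most $Km^{1+2\varepsilon}z^{2H-2}$. Borell's inequality, conditional on $X$, gives the following fact.

**(R)** Take a deterministic profile and a deterministic class of traces with stays at most $m^\varepsilon$. Replacing $V$ by any other copy that is independent of $X$ changes the maximum of $f_0(t_0)+w(\pi)$ over this class by at most $\Delta_V$ w.o.p.

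By Cor. 1, the restriction on stays has w.o.p. no effect on the maxima below.

*Step 1: Smoothing.* Let $B^*(s)$ be the largest weight of a trace that starts at $s$. Reversing time and the order of the systems shows that $B^*(\cdot)$ has the law of $B_m(-\,\cdot)$. Define

$$
Y(x)=\max_s\{B^*(s)-\eta|s-x|\},\qquad W_y=Y(y)-Y(0).
$$

The process $Y$ is stationary and $\eta$-Lipschitz. Its moments grow polynomially in $m$, by Lem. 1(a),(d) and a sum over unit intervals.

Let $x\in[0,m]$. We apply (8) to $B^*$, with Lipschitz constant zero, and use $u^\beta\le\Delta+\eta u$. It follows that w.o.p. $0\le Y(x)-B^*(x)\le2\Delta$, and that every maximizing $s$ is within $Kz$ of $x$. The associated optimal traces lie in $[-m^2,m^2]$.

*Step 2: The spliced traffic.* Fix $y\in[0,(M-1)z]$ and $b\in[-m,m]$. Let $g_j$ and $f_j$ evolve under $Z$ from

$$
g_0(s)=-\eta|s|,\qquad f_0(s)=b-\eta|s-y-z|.
$$

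Let $g'_j,f'_j$ evolve from the same profiles under the traffic

$$
Z'_i(s,t)=X_i(s,t)+V_i(s-z,t-z).
$$

Denote the maxima of $g_m,f_m,g'_m,f'_m$ by $G,F,G',F'$. Thus $G=Y(0)$ and $F=Y(y+z)+b$.

By (P2), $f_j-g_j$ is nondecreasing. Hence there is an interface $\phi_j\in[-\infty,\infty]$ such that $g_j(t)\ge f_j(t)$ exactly for $t\le\phi_j$. It depends only on the first $j$ systems. Define

$$
\tilde X_i(s,t)=\begin{cases}X_i(s,t),&s\le t\le\phi_{i-1}+z,\\ X_i(s+z,t+z),&\phi_{i-1}+2z\le s\le t.\end{cases}
$$

Given the earlier systems, these two families of increments are independent and have the correct marginals. By Lem. 4 they have the same joint law as the increments of $X_i$ on the two half-lines. We fill the gap by sampling from the conditional distribution, using fresh randomness. For infinite $\phi_{i-1}$ there is no gap.

It follows that the $\tilde Z_i=\tilde X_i+V_i$ are again independent fBms. To the left of the gap $\tilde Z_i$ agrees with $Z_i$. To the right it agrees with $Z'_i$ moved left by $z$.

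Let $e_j$ evolve under $\tilde Z$ from $e_0(s)=\max\{g_0(s),f_0(s+z)\}$, and put $N=\max_t e_m(t)$. Then $N$ has the law of $\max\{Y(0),Y(y)+b\}$. We claim that w.o.p.

$$
N\ge\max\{G,F'\}-K\Delta\,\mathbf 1\{|G-F'|\le K\Delta\}. \tag{10}
$$

*Step 3: Proof of (10).* Write $\gtrsim$ for an inequality up to an additive error $K\Delta$. Apply Cor. 1 to $Z$, $Z'$ and $\tilde Z$. Within $[-m^3,m^3]$ all profiles vary by at most $K\Delta$ over a distance $4z$. Each optimal stay has length at most $z$ and weight at most $\Delta$. By (R), used at integer times, primed and unprimed profiles differ there by at most $K\Delta$. Also $|F-F'|\le\Delta_V$ and $|G-G'|\le\Delta_V$.

First, $e_j(t)\ge g_j(t)$ if $t\le\phi_j$ and $|t|\le m^3$. Indeed, the final part of the optimal trace for $g_j(t)$ is also available to $f$. Hence $g_i(t_i)-f_i(t_i)\ge g_j(t)-f_j(t)\ge0$ for all $i\le j$. Consequently $t_i\le t_{i-1}+z\le\phi_{i-1}+z$, and the trace keeps its weight under $\tilde Z$. Taking $j=m$ and a maximizer $t$ of $g_m$, we see that $G\ge F$ implies $N\ge G$.

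Next, let $\pi=(t_0,\dots,t_m)$ be optimal for $F'$. If $t_i\ge\phi_i+3z$ for all $i<m$, then $\pi-z$ has the same weight under $\tilde Z$ as $\pi$ has under $Z'$. In this case $N\ge F'$.

Otherwise let $j<m$ be the *last* index with $t_j<\phi_j+3z$, and put $s=t_j-3z$. Then

$$
e_{j+1}(t_{j+1}-z)\ge e_j(t_{j+1}-z)\gtrsim e_j(s)\ge g_j(s)\ge f_j(s)\gtrsim f'_j(t_j)\gtrsim f'_{j+1}(t_{j+1}).
$$

From index $j+1$ on, $\pi-z$ runs to the right of the gaps. Therefore $N\gtrsim F'$. Furthermore,

$$
g'_j(t_j)\gtrsim g_j(s)\ge f_j(s)\gtrsim f'_j(t_j).
$$

Continuing along $\pi$ under $Z'$ gives $G'\gtrsim F'$, and so $G\gtrsim F'$.

We have shown that $N\gtrsim F'$ in both cases, and that $N\ge F'$ if $F'>G+K\Delta$. If $G>F'+K\Delta$, then $G\ge F$ and $N\ge G$. This proves (10).

*Step 4: Moments.* Put $W'=F'-b-G$. It does not depend on $b$, has mean zero, and satisfies $|W'|\le m$ w.o.p. Taking expectations in (10) gives

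$$
\mathsf E(W'+b)_+\le\mathsf E(W_y+b)_++K\Delta\,\mathsf P[|W'+b|\le K\Delta],
$$

up to an error smaller than any power of $m$, uniformly in $b$. Every centered $W$ satisfies, for $p\ge2$,

$$
\mathsf E|W|^p=p(p-1)\int_{\mathbb R}|b|^{p-2}\bigl(\mathsf E(W+b)_+-b_+\bigr)\,db .
$$

The integrand is nonnegative, and for $W'$ the range $|b|>m$ is negligible. Hence

$$
\|W'\|_p^p\le\|W_y\|_p^p+K\Delta^2(\|W'\|_p+\Delta)^{p-2}.
$$

This implies $\|W'\|_p^2\le\|W_y\|_p^2+K\Delta^2$. To see it, divide by $\|W'\|_p^{p-2}$ if $\|W'\|_p\ge\max\{\Delta,\|W_y\|_p\}$; the other case is trivial. Since $\|W_{y+z}-W'\|_p\le2\Delta_V\le\Delta/M$,

$$
\|W_{y+z}\|_p\le\bigl(\|W_y\|_p^2+K\Delta^2\bigr)^{1/2}+\Delta/M .
$$

Induction from $W_0=0$ gives $\|W_{kz}\|_p\le\sqrt{Kk}\,\Delta+k\Delta/M$ for $k\le M$. By Step 1 and (9),

$$
\|B_m(0,Mz)\|_p\le Km^{\chi'}. \tag{11}
$$

*Step 5: Decoupling.* For $x\in\{0,Mz\}$ restrict the maximum defining $B_m(x)$ to traces with stays at most $m^\varepsilon$ and

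$$
|t_{m-k}-x+\tau_k(1)|\le m^{\xi+\varepsilon}\quad\text{for all }k.
$$

By Lem. 2 and Cor. 1 this changes nothing w.o.p. The restricted maxima have polynomial moments, since they lie between $B_m(x)$ and the weight of a fixed admissible trace.

For $x=Mz$ we also replace $V$ by an independent copy, at a cost $\Delta_V$ by (R). As $Mz\ge m^{\xi+2\varepsilon}$, the two classes use each $X_i$ on intervals more than $z$ apart. The two resulting variables are therefore independent and identically distributed. By (11) their difference has $L^p$ norm at most $Km^{\chi'}$. Jensen's inequality yields $J(\chi')$. ∎

### B. The Envelope

**Theorem 1 (Output Sample Path Envelope).** *Consider the tandem (2) with CBR input of rate $r<C-\lambda$. Then $J(\chi_*)$ holds. For every $\beta\in(h,1)$ and $p$ there is a constant $K$ such that, for all $n$, $t$ and $b\ge1$,*

$$
\mathsf P\Bigl[\sup_{s\le t}\bigl\{|D_n(s,t)-r(t-s)|-(t-s)^\beta\bigr\}>b\Bigr]\le Kb^{-p}.
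$$

*Proof.* The set of $\chi\in[\chi_*,1)$ that satisfy $J(\chi)$ contains $H$. It contains its infimum, because of the $\varepsilon$ in the definition of $J$. By Lem. 5 the infimum is $\chi_*$. For $\chi=\chi_*$ we have $\alpha=h$, and Lem. 3(b) applies. ∎

The cross traffic envelope of [1] grows with an exponent above $H$, whereas the output needs only an exponent above $h<H$. Moreover, the backlog at system $n$ alone is $\sup_{s\le t}\{Z_n(s,t)-B_{n-1}(s,t)-(t-s)\}$. By Th. 1 its moments are bounded in $n$. One buffer size thus meets a given overflow probability at any depth of the tandem.

## V. Variance of the Output

From now on $\chi=\chi_*<\frac12$, $\alpha=h<\frac23$ and $\xi=1/(2-h)<\frac34$.

### A. A Burke-Type Formula

Let $\psi(u)=\operatorname{sgn}(u)|u|^{2H-1}$. For two traces $\pi,\pi'$ define

$$
\kappa_i=\psi(t'_i-t_i)+\psi(t'_{i-1}-t_{i-1})-\psi(t'_i-t_{i-1})-\psi(t'_{i-1}-t_i).
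$$

**Theorem 2 (Variance Formula).** *For CBR input and all $n\ge1$, $t\ge0$,*

$$
\operatorname{Var}D_n(0,t)=2H\int_0^t\mathsf E\sum_{i=1}^n\kappa_i\;dy,
$$

*where $\kappa_i$ is evaluated at the optimal traces for $B_n(0)$ and $B_n(y)$. All $\kappa_i$ are nonnegative, so the variance is nondecreasing in $t$. If $t_i<t'_{i-1}$, then*

$$
\kappa_i\ge c\,\ell_i\ell'_i\,(t'_i-t_{i-1})^{2H-3}. \tag{12}
$$

*Proof.* Take a finite set of traces that end at $0$, including the zero trace. Put $x(y)=(w(\pi+y))_\pi$ and $\Phi(x)=\zeta^{-1}\log\sum_\pi e^{\zeta x_\pi}$. The law of $x(y)$ does not depend on $y$. The covariance of $w(\pi)$ and $w(\pi'+y)$ has the continuous derivative $-H\sum_i\kappa_i(\pi,\pi'+y)$. The Gaussian interpolation formula gives

$$
\frac{d}{dy}\mathsf E[\Phi(x(0))\Phi(x(y))]=-H\sum_{\pi,\pi',i}\kappa_i(\pi,\pi'+y)\,\mathsf E[\partial_\pi\Phi(x(0))\,\partial_{\pi'}\Phi(x(y))].
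$$

Integrate over $y$, let $\zeta\to\infty$, and let the finite set increase to a dense one.

To justify the limits, we use that a continuous Gaussian process on a $\sigma$-compact metric space almost surely has at most one maximizer if all its nontrivial increments have positive variance [19, Lem. 2.6]. This applies to traces with a fixed end point, so the maximizers converge. Since $|\kappa_i|\le4\ell_i^{2H-1}$, Lem. 1 provides domination. The formula now follows from

$$
\operatorname{Var}D_n(0,t)=2\mathsf E[B_n(0)^2]-2\mathsf E[B_n(0)B_n(t)].
$$

By (P1), $\pi\le\pi'$. If $t_i\le t'_{i-1}$, then $\kappa_i$ is the integral of $-\psi''(u'-u)\ge0$ over the two stays, which also gives (12). Otherwise

$$
\kappa_i=\psi(u_1)+\psi(u_2)+\psi(u_3)-\psi(u_1+u_2+u_3)
$$

with the nonnegative numbers $u_1=t'_i-t_i$, $u_2=t'_{i-1}-t_{i-1}$ and $u_3=t_i-t'_{i-1}$. This is nonnegative by subadditivity. ∎

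If we formally set $H=\frac12$, only the system where the traces merge contributes, and it contributes $1$. This gives the variance $t$ of Burke's theorem when merging is certain. Under LRD, separated traces contribute too, provided they stay at the same systems. The next lemma shows that they do.

**Lemma 6 (Common Stays).** *Let $\Lambda=4/(1-H)$ and fix $a$. W.o.p. in $k$, for all $k\le j\le k^a$ and all $t,t'\in[-k^a,k^a]$ with $d=t'-t\ge k^\Lambda$, the optimal traces for $B_j(t)$ and $B_j(t')$ satisfy*

$$
\sum_{j-k<i\le j}\kappa_i\ge c\,k^{-8}d^{2H-3}.
$$

*Proof.* We call the part of a trace at the systems $j-k<i\le j$ its segment. All estimates below hold w.o.p., uniformly in a polynomial window.

By Cor. 1 with $\beta=0.7$, all optimal stays have length and weight at most $k^{1/20}$. The oscillation of $B_{j-k}$ over a distance $k^{21/20}$ is $o(k^{3/4})$. Comparing with the optimal trace for $\hat B_k$ and using (6), we find that every segment has weight

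$$
w\ge q_k-k^{3/4}. \tag{13}
$$

By Borell's inequality, $|Z_i(s,s')|\le1/k$ whenever $|s-s'|\le k^{-3}$. Apply Lem. 4 with $z=k^\Lambda/2$, and let $V''$ be an independent copy of $V$. Then also $|\dot V_i|,|\dot V''_i|\le k^{-3}$.

Round the coordinates of the left segment down to multiples of $\delta=k^{-4}$. Let $I$ be the set of systems whose rounded stay is at least $2\delta$. True stays exceed $\delta$ on $I$ and are below $2\delta$ elsewhere. The systems outside $I$ contribute a total weight of at most $1$. Thus (13) implies $|I|\ge k^{9/10}$.

Fix $j$ and an integer $x$. The segments of duration at most $k^2$ that end in $[x,x+1]$ are totally ordered by (P1). They therefore produce at most $k^8$ rounded vectors, and at most $k^8$ sets $I$. This family of sets is determined by $V$ and the increments of $X$ before time $x+1$.

For a fixed set $I$, consider the tandem formed by the systems of the segment outside $I$, with traffic $X+V''$. Let $R_I(t')$ be the largest weight of a trace of duration at most $k^2$ that ends at $t'$. By (6),

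$$
R_I(t')\le q_{k-|I|}+k^{2/3}.
$$

For $t'\ge x+k^\Lambda$ these variables are independent of the above family. Conditioning on the family shows that the bound holds w.o.p. for all its members, and then for all $j$ and $x$.

Suppose the right segment stays less than $\delta$ at every system of $I$. Delete these stays and keep the end point. Each coordinate moves by at most $k^{-3}$, so the weight changes by at most $3$. Replacing $V$ by $V''$ changes it by at most $1$. By Lem. 1(a), the original weight was at most

$$
q_k-q_1k^{9/10}+k^{2/3}+4,
$$

contrary to (13). Hence some system has $\ell_i,\ell'_i\ge\delta$. Its two stays are disjoint and $t'_i-t_{i-1}\le2d$, so (12) completes the proof. ∎

### B. Scaling of Output Variance and Jitter

**Theorem 3 (Output Variance and Jitter).** *Consider the tandem (2) with CBR input of rate $r<C-\lambda$. Then (1) holds as $\min\{t,n\}\to\infty$. Moreover, $\mathsf EB_n(0)\in\Theta(n)$ and $\operatorname{Var}B_n(0)=n^{2\chi_*+o(1)}$.*

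*Proof.* Lem. 1(a) gives the mean. Th. 1 gives the upper bounds, including

$$
\|B_n(0,t)\|_p\le K\min\{t^{h+\varepsilon},\,n^{\chi_*+\varepsilon}\},\qquad t\ge1. \tag{14}
$$

For the lower bound, first consider $N=\lceil t^3\rceil$ systems. Let $k=\lceil t^\varepsilon\rceil$ with $\varepsilon<1/(2\Lambda)$, and let $y\in[t/2,t]$. For the traces in Th. 2 put $d_j=t'_j-t_j\ge0$ and $\Sigma=\sum_i\kappa_i$. We bound $\Sigma$ in two ways.

First, let $m=\lfloor t^{2-h-\varepsilon}\rfloor$. By Lem. 2, w.o.p. $d_j\in[t/4,2t]$ for all $j\ge N-m$. Applying Lem. 6 to $\lfloor m/k\rfloor$ disjoint groups of systems gives

$$
\Sigma\ge c\,mk^{-9}t^{2H-3}\ge c\,t^{2H-1-h-10\varepsilon}.
$$

Second, w.o.p. $|d_j-d_{j-1}|\le k$ by Cor. 1. If $d_j<k^\Lambda$ for some $j\ge k$, then a later index has distance in $[k^\Lambda,2k^\Lambda]$. Lem. 6 gives $\Sigma\ge ck^{-8-2\Lambda}$. Otherwise Lem. 6 and Jensen's inequality give

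$$
\Sigma\ge ck^{-8}\sum_{1\le l\le N/k}d_{lk}^{-2}\ge ck^{-9}N\,\bar d^{\,-2},
$$

where $\bar d$ is the average of the $d_{lk}$. Stationarity implies $\mathsf Ed_j=y$, so $\bar d\le2t$ with probability at least $\frac12$. Altogether, $\Sigma\ge ck^{-8-2\Lambda}$ with probability at least $\frac12-o(1)$.

Insert both estimates into Th. 2 and let $\varepsilon\to0$. Since $\max\{1,2H-h\}=2h$, we obtain $\operatorname{Var}D_N(0,t)\ge t^{2h-o(1)}$.

To pass to other lengths, fix $\gamma\in(0,1)$ and let $n\ge m=\lceil t^{2-h+\gamma}\rceil$. By Lem. 3(a), $B_n(0,t)$ and $B_N(0,t)$ lie w.o.p. in the same interval (4). For small $\varepsilon$ its mean length is $2\eta t\le t^{h-\gamma/5}$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/4}\|\cdot\|_3^{3/4}$ and (14) yield

$$
\|B_n(0,t)-B_N(0,t)\|_2\le t^{h-\gamma/20+o(1)}.
$$

Hence $\operatorname{Var}D_n(0,t)\ge t^{2h-o(1)}$ uniformly in $n\ge t^{2-h+\gamma}$.

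For general $t$ and $n$, apply this at time $\min\{t,n^{1/(2-h+\gamma)}\}$, use the monotonicity in Th. 2, and let $\gamma\to0$. This proves (1). Finally, $4\operatorname{Var}B_n(0)\ge\operatorname{Var}D_n(0,n)=n^{2\chi_*+o(1)}$. ∎

In particular, Th. 1 fails for every $\beta<h$. As an example, $H=0.9$ gives $h=0.6$ on time scales up to $n^{5/7}$, and jitter exponent $3/7$. The value $H=0.75$ used for the numerical results in [1] lies exactly at the transition.

### C. General Through Traffic

**Theorem 4 (Limit Flow).** *Let $r<C-\lambda$. There is a process $D_\infty$ with stationary increments, mean rate $r$, and*

$$
\operatorname{Var}D_\infty(0,t)=t^{2h+o(1)}\qquad(t\to\infty)
$$

*that has the following property. For every continuous input with $D_0(t)/t\to r$ almost surely as $t\to-\infty$, the increments of $D_n$ in (2) converge to those of $D_\infty$ in finite-dimensional distributions.*

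*Proof.* For CBR input, extend the tandem by adding systems upstream. By Lem. 3(a) and (14), $B_n(0,t)$ is a Cauchy sequence in $L^1$ and is bounded in every $L^p$. Its limit defines $D_\infty$, and Th. 3 gives the variance.

For a general input put $f_0(s)=rs-D_0(s)$, and fix $t>0$ and a small $\delta>0$. The following estimates hold with probability tending to one. We have $|f_0(s)|\le\delta(|s|+n)$ for all $s\le t$. Let $w$ and $T$ be the weight and duration of the optimal trace for $f_n(0)$. Comparison with the optimal trace for $B_n(0)$ gives $w+\delta T\ge q_n-K\delta n$. On the other hand, by (6),

$$
w+\delta T\mp\sqrt\delta\,T\le B_n^{1-\delta\pm\sqrt\delta}(0)\le q_n\mp\sqrt\delta\,\tau_n(1)+K\delta n .
$$

Thus $|T-\tau_n(1)|\le K\sqrt\delta\,n$, and likewise for $f_n(t)$.

Since $\delta$ is arbitrary, Lem. 2 and (P2) show that, for each fixed small $\eta$, both $f_n(0,t)$ and $B_n(0,t)$ satisfy (4) with $m=n$ with probability tending to one. The gap in (4) has mean $2\eta t$. Letting $\eta\to0$, their difference tends to zero in probability. The same argument applies to any fixed interval. ∎

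Th. 4 covers fluid versions of all three types of through traffic considered in [1], namely CBR, Markov on-off, and fBm with any Hurst parameter.

## VI. Conclusions

We determined how much long memory a flow inherits in a long fluid tandem with independent fBm cross traffic. The limit flow has Hurst parameter $\max\{\frac12,\frac{2H}3\}$, whatever the source. For $H>\frac34$ its variance grows superlinearly, so its auto-covariances are not summable and it is LRD. The same threshold separates the jitter exponents $\frac13$ and $H/(3-H)$ of a CBR flow.

Our results identify exponents only. They do not exclude slowly growing corrections, so summability of the auto-covariances for $H\le\frac34$ remains open. The overflow profile in Th. 1 decays faster than any power, but we have not shown that it is Weibullian. The proofs use the exact scaling (5) and do not cover heterogeneous systems or packet schedulers.

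## References

[1] A. Rizk and M. Fidler, "Statistical end-to-end performance bounds for networks under long memory FBM cross traffic," arXiv:0909.0633, 2009.

[2] P. J. Burke, "The output of a queuing system," *Oper. Res.*, vol. 4, 1956.

[3] I. Norros, "A storage model with self-similar input," *Queueing Syst.*, vol. 16, 1994.

[4] A. Veres, Zs. Kenesi, S. Molnár, and G. Vattay, "On the propagation of long-range dependence in the Internet," *Proc. ACM SIGCOMM*, 2000.

[5] J. Liebeherr, A. Burchard, and F. Ciucu, "Delay bounds for networks with heavy-tailed and self-similar traffic," arXiv:0911.3856, 2009.

[6] M. Fidler, "An end-to-end probabilistic network calculus with moment generating functions," *Proc. IWQoS*, 2006.

[7] M. Zubeldia and M. Mandjes, "Large deviations for acyclic networks of queues with correlated Gaussian inputs," arXiv:2008.12999, 2020.

[8] M. Venkatachalam, J. Kaur, and H. M. Vin, "End-to-end model for a flow in the Internet," Univ. of Texas at Austin, Tech. Rep. TR-01-32, 2001.

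[9] N. O'Connell and M. Yor, "Brownian analogues of Burke's theorem," *Stochastic Process. Appl.*, vol. 96, 2001.

[10] S. I. López, "Convergence of tandem Brownian queues," arXiv:1408.3641, 2014.

[11] E. Medina, T. Hwa, M. Kardar, and Y.-C. Zhang, "Burgers equation with correlated noise: Renormalization-group analysis and applications to directed polymers and interface growth," *Phys. Rev. A*, vol. 39, 1989.

[12] H. Lacoin, "Influence of spatial correlation for directed polymers," *Ann. Probab.*, vol. 39, 2011.

[13] B. Dembin, D. Elboim, and R. Peled, "Minimal surfaces in strongly correlated random environments," arXiv:2504.10379, 2025.

[14] C. M. Newman and M. S. T. Piza, "Divergence of shape fluctuations in two dimensions," *Ann. Probab.*, vol. 23, 1995.

[15] M. Balázs, E. Cator, and T. Seppäläinen, "Cube root fluctuations for the corner growth model associated to the exclusion process," *Electron. J. Probab.*, vol. 11, 2006.

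[16] P. A. Ferrari and L. P. R. Pimentel, "Competition interfaces and second class particles," *Ann. Probab.*, vol. 33, 2005.

[17] Y. Gu and J. Quastel, "Integration by parts and invariant measure for KPZ," arXiv:2409.08465, 2024.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[19] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, vol. 18, 1990.

## Appendix

*Proof of Lem. 1.* Let $L_n(t)$ be the maximum of $\sum_iZ_i(t_{i-1},t_i)$ over all traces in $[-t,0]$. We first show

$$
\mathsf EL_n(t)\le Kn^{1-H}t^H. \tag{15}
$$

By self-similarity take $t=1$. Decompose each stay into maximal dyadic cells, at most two of each length. At the level with $N=2^l$ cells, a trace uses at most $k=\min\{N,2n\}$ of them. Give each system two slots. By monotonicity, the assignment of cells to systems is determined by the set of cells and the set of slots in use. There are at most $(eN/k)^k(2en/k)^k$ possibilities, each with variance at most $2kN^{-2H}$. The expected maximum at this level is therefore at most

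$$
KkN^{-H}\sqrt{2+|\log(N/2n)|}.
$$

Summation over $l$ gives (15).

Choose $K_0$ such that $\mathsf EL_n(2t)\le t/2$ for $t\ge K_0n$. Borell's inequality gives $\mathsf P[L_n(2t)\ge t]\le2e^{-ct^{2-2H}}$ for these $t$. A trace of nonnegative weight with duration in $[t,2t]$ requires this event. A dyadic union proves (b).

The moment bound in (a) follows from Borell's inequality and

$$
0\le B_n(0)\le L_n(K_0n)+\sum_{l\ge0}\bigl(L_n(2^{l+1}K_0n)-2^lK_0n\bigr)_+ .
$$

By (b), $B_n(0)$ equals w.o.p. a maximum of Gaussian variables with variances at most $Kn^{2H}$. This proves (c).

Let $\hat t$ be the start of the optimal trace for $\hat B_k(0)$. Then $B_{j+k}(0)\ge B_j(\hat t)+\hat B_k(0)$, and $\hat t$ is independent of the stationary process $B_j$. Hence $q_{j+k}\ge q_j+q_k$. Also $q_1\ge\mathsf E(Z_1(-1,0)-1)_+>0$, which completes (a).

Finally let $s\le t$. A trace that ends at $s$ can be extended to $t$ at the last system. A trace that ends at $t$ can be truncated to $(t_i\wedge s)_i$. Therefore $|B_n(s,t)|$ is at most $t-s$ plus the sum of the oscillations of the $Z_i$ on $[s,t]$. Self-similarity gives (d). ∎
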